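# A Short Analysis of Bandit-based Maximum Inner Product Search with Overlapping Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

LUCB-MB, due to Sasaki and Okajima (2026), solves maximum inner product search by sampling coordinates and maintaining multiplicative confidence intervals. Its published analysis compares interval endpoints with a fixed threshold. Because the intervals are asymmetric, this leads to several cases and four sample-size conditions per pair of best and suboptimal targets. In this paper, we give a shorter proof of the same correctness and sample complexity theorem that works with interval lengths. Until the algorithm stops, the intervals of its two candidates overlap, and their union contains the optimal value. The wider one is therefore at least half as long as its target's gap, and a single length estimate completes the analysis. The proof is self-contained, has explicit constants, and covers every tolerance $\epsilon\ge0$ at once.

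## 1 INTRODUCTION

In maximum inner product search (MIPS), one receives a query $\boldsymbol q\in\mathbb R^d$ and targets $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb R^d$, where $n\ge2$, and seeks an index maximizing $\boldsymbol q^T\boldsymbol v_i$. Write $Q$ and $V_i$ for the entries of $\boldsymbol q$ and $\boldsymbol v_i$ at a common, uniformly random coordinate. The task is then to maximize

$$\mu_i=\mathbb E[QV_i]=\boldsymbol q^T\boldsymbol v_i/d.$$

This is a best arm identification (BAI) problem in which one pull reads one coordinate of one target. Target $i$ is called *$\epsilon$-best* if $\max_k\mu_k-\mu_i\le\epsilon$.

Recently, Sasaki and Okajima (2026) introduced LUCB-MB, whose confidence intervals scale with the observed sample means. Their main result (Theorem 9) states that it is correct with probability at least $1-\delta$. It also bounds the sample complexity by a sum in which each target contributes according to its own scale and gap.

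Much of their proof deals with the asymmetry of these intervals. It fixes a threshold halfway between the two best values. It then asks when the lower endpoint of the best target rises above the threshold, and when the upper endpoints of the others fall below it. Each endpoint is built from two random variables, so four conditions of two algebraic forms must be solved.

In this paper, we dispense with the threshold. If $h$ and $j$ are the candidates in a round that does not stop, their intervals satisfy

$$|I_h|+|I_j|\ \ge\ \max\{\Delta_h,\Delta_j,\epsilon\},$$

where $\Delta_i$ is the gap of target $i$. The reason is that $I_h\cup I_j$ is a single interval containing all the relevant values. The inequality involves only lengths, and it treats the best target like any other.

Our contributions are as follows:

- We prove this inequality without a case analysis, for intervals of arbitrary shape.
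- We derive from it the main theorem of Sasaki and Okajima (2026) for their algorithm, including sampling without replacement and preprocessing. All the concentration bounds used are proved here.
- We obtain an explicit bound that also decreases with $\epsilon$, at no extra cost in the proof.

## 2 RELATED WORK

**Threshold-based analyses** LUCB and its midpoint analysis are due to Kalyanakrishnan et al. (2012). Versions of the argument appear in Kaufmann and Kalyanakrishnan (2013), Jamieson and Nowak (2014), and Huang et al. (2017). Sasaki and Okajima (2026) adapt the version of Jamieson and Nowak. Theirs is the only earlier proof for LUCB-MB that we know of.

**Length-based analyses** Bounding a gap by the length of a selected interval is an established idea. Gabillon et al. (2012) use it for UGapE, and Kaufmann and Koolen (2017) use it for tree search. The closest argument to ours is that of Jiang et al. (2017) for a randomized top-$K$ variant of LUCB. They charge each round to the less sampled candidate and compare confidence radii with gaps in three cases, according to which candidates are optimal. We borrow this charging scheme, with length in place of sample size. We replace the cases, in the best-arm setting, by one observation about the union of two intervals. We have not seen that derivation elsewhere, although it is elementary enough to be folklore.

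**Concentration bounds** The intervals studied here are those of Sasaki and Okajima (2026), who build on Geist (2015). Their coverage follows from the standard sub-gamma Chernoff calculation (Boucheron et al., 2013, Section 2.4). For sampling without replacement, the original proof invokes the convex comparison theorem of Hoeffding (1963). A classical special case of Maclaurin's inequality suffices instead. We prove it by the symmetrization familiar from Muirhead's inequality (see Hardy et al., 1952, for both). We claim no novelty for these tools.

## 3 CONFIDENCE INTERVALS FOR NONNEGATIVE VARIABLES

In this section, we state the two properties of the intervals that the analysis needs. All proofs are given in the Supplementary Material.

Fix $\delta\in(0,1)$ and constants $b,c\ge1$. Let $X$ be a uniformly random entry of a list of $d$ nonnegative numbers.

**Assumption 1.** *Either $X\equiv0$, or $Z=X/\mathbb E[X]-1$ satisfies*

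$$\ln\mathbb E[e^{\lambda Z}]\le\frac{b^2\lambda^2}{1-b\lambda}\quad(0\le\lambda<1/b),\qquad \ln\mathbb E[e^{-\lambda Z}]\le c^2\lambda^2\quad(\lambda\ge0).$$

These are the sub-gamma right tail and the sub-Gaussian left tail required by Assumption 5 of Sasaki and Okajima (2026), after division by the mean.

By a *sample* we mean a concatenation of independent runs, each drawn from the list without replacement and each of nonrandom length. This is the sampling model of their Section F. Any prefix of fixed length is again a sample.

**Lemma 2.** *For a sample $X_1,\dots,X_\tau$ and a function $g\ge0$,*

$$\mathbb E[g(X_1)\cdots g(X_\tau)]\le\mathbb E[g(X)]^\tau .$$

For a sample of size $\tau$ with mean $\overline X$, define

$$f=\sqrt{\frac{\ln(8n\tau^2/\delta)}{\tau}},\qquad \rho_l=1+2bf+bf^2,\qquad \rho_u=\max\{1-2cf,0\},$$

$$C_\tau=\big[\,\overline X/\rho_l,\ \overline X/\rho_u\,\big].$$

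The upper endpoint is $\infty$ whenever $\rho_u=0$. Since $\rho_u\le1\le\rho_l$, we always have $\overline X\in C_\tau$. We write $|C|$ for the possibly infinite length of an interval $C$.

The next lemma says that $C_\tau$ rarely misses the mean, and that an interval containing the mean can be long only if the sample is small.

**Lemma 3.** *(i) (Coverage) Under Assumption 1, $\mathbb P(\mathbb E[X]\notin C_\tau)\le\delta/(4n\tau^2)$.*

*(ii) (Length) Let $\gamma>0$ and $H\ge1$ satisfy $\mathbb E[X]\le H\gamma$. If $\mathbb E[X]\in C_\tau$ and $|C_\tau|\ge\gamma/2$, then*

$$\tau\le N(H):=2A\ln\frac{64nA^2}{\delta},\qquad\text{where } A=\big(12(b+c)H\big)^2 .$$

## 4 THE MIPS ALGORITHM AND ITS ANALYSIS

In this section, we first consider LUCB with arbitrary intervals and then specialize to LUCB-MB. The algorithm works with the shifted values

$$\omega_i=\tfrac12\big(\mathbb E[V_i^2]-\mathbb E[(Q-V_i)^2]\big)=\mu_i-\tfrac12\mathbb E[Q^2].$$

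Number the targets so that $\omega_1\ge\dots\ge\omega_n$. The gaps are $\Delta_i=\omega_1-\omega_i=\mu_1-\mu_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. For a tolerance $\epsilon\ge0$, put $\gamma_i=\max\{\Delta_i,\epsilon\}$.

### 4.1 LUCB for MIPS

All targets are read in the order of one uniformly random permutation of the coordinates. For each target, the algorithm keeps the number $t_i$ of coordinates read, an interval $I_i=[l_i,u_i]$, and an estimate $\hat\omega_i\in I_i$.

**Algorithm 1** (Sasaki and Okajima, 2026). Read one coordinate of every target, and then repeat the following round.

1. Choose $h\in\arg\max_i\hat\omega_i$ and $j\in\arg\max_{i\ne h}u_i$.
2. If $u_j<l_h+\epsilon$, return $h$.
3. For each $i\in\{h,j\}$ with $t_i<d$, read the next coordinate and update $t_i$, $\hat\omega_i$, and $I_i$.

The following deterministic statement is the core of our analysis.

**Lemma 4.** *(Overlap) Consider a round in which $\omega_i\in I_i$ for every $i$. If the algorithm does not stop in this round, then*

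$$|I_h|+|I_j|\ge\max\{\gamma_h,\gamma_j\}.$$

### 4.2 LUCB-MB

LUCB-MB keeps one sample of $V_i^2$ and one of $(Q-V_i)^2$. Reading a coordinate of target $i$ extends both. The first may begin with a preprocessing sample that is independent of the current permutation. Hence both sample sizes are at least $t_i$.

Let $C_i'$ and $C_i''$ be the respective intervals from Section 3. While $t_i<d$, the estimate $\hat\omega_i$ is half the difference of the two sample means, and

$$I_i=\big\{\tfrac12(x-y):x\in C_i',\ y\in C_i''\big\},\qquad\text{so that}\qquad |I_i|=\tfrac12\big(|C_i'|+|C_i''|\big).\tag{1}$$

Once $t_i=d$, the exact value is used on the same shifted scale: $\hat\omega_i=l_i=u_i=\omega_i$.

### 4.3 Theoretical Analysis

We can now state the main theorem. Let

$$m_i=\max\{\mathbb E[V_i^2],\ \mathbb E[(Q-V_i)^2]\},\qquad H_i=\max\{1,\ m_i/\gamma_i\}.$$

**Theorem 5.** *Suppose that all $V_i^2$ and $(Q-V_i)^2$ satisfy Assumption 1. With probability at least $1-\delta$, both of the following hold.*

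*(i) Any target returned by LUCB-MB is $\epsilon$-best.*

*(ii) If the best target is unique or $\epsilon>0$, then LUCB-MB stops, and the number of coordinates it reads is at most*

$$3\sum_{i=1}^n\min\{d,N(H_i)\}=O\left(\sum_{i=1}^nH_i^2\ln\frac{nH_i}{\delta}\right).$$

*The implied constant depends only on $b$ and $c$.*

For $\epsilon=0$, this is Theorem 9 of Sasaki and Okajima (2026), who write the bound as

$$O\left(\sum_{i=1}^n\Big(\frac{m_i}{\Delta_i}\Big)^2\ln\frac{nm_i}{\delta\Delta_i}\right).\tag{2}$$

Their $O$-notation refers to small relative gaps (see their Equation (15)), where $H_i=m_i/\Delta_i$. Taking the maximum with $1$ makes the bound valid for all gaps. Section D shows that some such adjustment is necessary, since (2) is false if read as a uniform bound over all instances.

The table compares the two proofs. The main savings are in the first two rows.

| Step | Sasaki and Okajima (Sections C, E, F) | This paper |
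|---|---|---|
| Progress in a round | Midpoint, two kinds of "BAD" target, contradiction in three cases | Union of two intervals |
| Sufficient sample size | Four conditions, two chains of endpoint bounds, two ratio inequalities | One length estimate |
| Solving for $\tau$ | Separate technical lemma | $x^2\le2e^x$ |
| Coverage | Two Legendre transforms and their inverses | Two explicit values of $\lambda$ |
| Sampling without replacement | Hoeffding's comparison theorem, cited | $2xy\le x^2+y^2$ and symmetry |

## 5 LIMITATIONS

Our result inherits the tail assumption and the sampling model of the original analysis. In particular, neither proof covers preprocessing runs whose lengths depend on the values observed. We have not optimized the constants. When $\epsilon=0$ and the best value is tied, (2) gives no finite bound and the strict stopping test may never succeed, so only part (i) of Theorem 5 applies.

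## 6 CONCLUSION

We reproved the guarantee for LUCB-MB from two facts. In every round that does not stop, one candidate has an interval that is long relative to its gap. Such an interval can only come from a small sample. The first fact does not depend on how the intervals are constructed, so it can be reused for other instances of LUCB.

---

# Supplementary Material

Sections A–C contain the complete proof of Theorem 5. Section D concerns only the form of its statement.

## A PROOFS FOR LEMMAS 2 AND 3 (CONFIDENCE INTERVALS)

*Proof of Lemma 2.* By independence, it suffices to treat one run. Let $Y_1,\dots,Y_d$ be the values of $g$ on the list in uniformly random order, and put $P_\tau=\mathbb E[Y_1\cdots Y_\tau]$. The average of all $d$ values is the constant $P_1=\mathbb E[g(X)]$. Thus, for $1\le\tau<d$,

$$P_1P_\tau=\frac1d\sum_{s=1}^d\mathbb E[Y_1\cdots Y_\tau\, Y_s].$$

By symmetry, each term with $s>\tau$ equals $P_{\tau+1}$, and each term with $s\le\tau$ equals

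$$\mathbb E\Big[Y_1\cdots Y_{\tau-1}\,\frac{Y_\tau^2+Y_{\tau+1}^2}{2}\Big]\ge P_{\tau+1}.$$

Hence $P_{\tau+1}\le P_1P_\tau$, and induction gives $P_\tau\le P_1^\tau$. □

*Proof of Lemma 3(i).* If $X\equiv0$, the interval always contains the mean. Otherwise, put $\overline Z=\overline X/\mathbb E[X]-1$. A miss implies $\overline Z>2bf+bf^2$ or $-\overline Z>2cf$. Apply Markov's inequality to $e^{\lambda\tau\overline Z}$ with $\lambda=f/(b(1+f))$, and to $e^{-\lambda\tau\overline Z}$ with $\lambda=f/c$. Lemma 2 and Assumption 1 give

$$\mathbb P(\overline Z>2bf+bf^2)\le\exp\Big(\frac{\tau f^2}{1+f}-\frac{\tau f^2(2+f)}{1+f}\Big)=e^{-\tau f^2},$$

$$\mathbb P(-\overline Z>2cf)\le\exp(\tau f^2-2\tau f^2)=e^{-\tau f^2}.$$

Each right-hand side equals $\delta/(8n\tau^2)$. □

*Proof of Lemma 3(ii).* Suppose that $f<A^{-1/2}=1/(12(b+c)H)$. Then $\rho_u=1-2cf\ge1/2$ and $\rho_l-\rho_u\le3(b+c)f$. Since $\overline X/\rho_l\le\mathbb E[X]\le H\gamma$, we obtain

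$$|C_\tau|=\frac{\rho_l-\rho_u}{\rho_u}\cdot\frac{\overline X}{\rho_l}\le6(b+c)fH\gamma<\frac\gamma2,$$

contrary to the hypothesis. Therefore $f^2\ge1/A$, and so

$$e^{\tau/A}\le\frac{8n\tau^2}{\delta}\le\frac{64nA^2}{\delta}\,e^{\tau/(2A)},$$

where the second step is $x^2\le2e^x$ at $x=\tau/(2A)$. Taking logarithms gives $\tau\le N(H)$. □

## B A PROOF FOR LEMMA 4 (OVERLAP)

The stopping test fails and $h$ has the largest estimate, so

$$l_h+\epsilon\le u_j\qquad\text{and}\qquad l_j\le\hat\omega_j\le\hat\omega_h\le u_h.$$

Thus $I_h$ and $I_j$ intersect, and $J=I_h\cup I_j$ is an interval with $\epsilon\le|J|\le|I_h|+|I_j|$. It contains $\omega_h$ and $\omega_j$. It also contains $\omega_1$, because the choice of $j$ gives

$$\omega_h\le\omega_1\le u_1\le\max\{u_h,u_j\}.$$

Since $h\ne j$, the index $k=\max\{h,j\}$ is at least $2$. Therefore $|J|\ge\omega_1-\omega_k=\Delta_k=\max\{\Delta_h,\Delta_j\}$. □

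## C A PROOF FOR THEOREM 5 (PERFORMANCE ANALYSIS)

### C.1 δ-Correctness

For each of the $2n$ variables $V_i^2$ and $(Q-V_i)^2$, list its preprocessing sample, if any, followed by its $d$ values in the order of the permutation. This sequence does not depend on the algorithm's decisions, and the algorithm always holds a prefix of it.

Let $S$ be the event that, for every variable and every nonempty prefix, the corresponding interval contains the variable's mean. By Lemma 3(i) and a union bound,

$$\mathbb P(S^{\complement})\le2n\sum_{\tau\ge1}\frac{\delta}{4n\tau^2}=\frac{\pi^2}{12}\,\delta<\delta.$$

Assume $S$ from now on. By (1) and the rule for $t_i=d$, we have $\omega_i\in I_i$ for all $i$ in every round. If $h$ is returned, then every $i\ne h$ satisfies

$$\omega_i\le u_i\le u_j<l_h+\epsilon\le\omega_h+\epsilon.$$

This proves (i).

### C.2 Sample Complexity

Under the hypothesis of (ii), every $\gamma_i$ is positive. Charge each round that does not stop to the candidate $i\in\{h,j\}$ with the longer interval, breaking ties arbitrarily. Lemma 4 gives $|I_i|\ge\gamma_i/2>0$. In particular $t_i<d$, so the round increases $t_i$.

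By (1), one of $C_i'$ and $C_i''$ also has length at least $\gamma_i/2$. It contains the mean of its variable, which is at most $m_i\le H_i\gamma_i$, and its sample size is at least $t_i$. Lemma 3(ii) therefore gives $t_i\le N(H_i)$.

The rounds charged to $i$ thus begin with distinct positive integer values of $t_i$, each at most $\min\{d,N(H_i)\}$. Initialization reads $n$ coordinates and each round reads at most two. Hence the algorithm stops after reading at most

$$n+2\sum_{i=1}^n\min\{d,N(H_i)\}\le3\sum_{i=1}^n\min\{d,N(H_i)\}$$

coordinates. □

## D THE NECESSITY OF THE MAXIMUM WITH ONE

We show that (2) cannot hold uniformly over all instances. Fix $\delta$, let $M\ge3$ be an integer, and put $n=M^4$. Let every entry of $\boldsymbol q$ be $2$, every entry of $\boldsymbol v_1$ be $M$, and every entry of the other targets be $1$. All the variables are constant, so Assumption 1 holds.

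Here $\Delta_i=2(M-1)\ge M$ for every $i$, while $m_1=M^2$ and $m_i=1$ for $i\ge2$. The sum in (2) is therefore at most

$$M^2\ln(nM/\delta)+nM^{-2}\ln(n/\delta)=O(\sqrt n\,\ln n).$$

Initialization alone, however, reads $n$ coordinates.

Moreover, the cost $O(\min\{d,\ln(n/\delta)\})$ that Theorem 5 assigns to a target with $H_i=1$ is actually incurred when there is no preprocessing. If $t_i<d$ and $t_i\le4\ln(8n/\delta)$, then $f\ge1/2$ and $\rho_u=0$ for both samples of target $i$. In that case $I_i$ is the whole real line, and the stopping test fails. Every terminating run therefore reads at least $\min\{d,4\ln(8n/\delta)\}$ coordinates of each target.
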